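\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{An Elementary Construction of Stochastic Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of X.~Zhang states that an explicit diffusion carries any probability
distribution on $\R^d$ to any compactly supported one at time one. We give a
short proof of this theorem, with a smaller constant in the terminal estimate,
using only textbook stochastic calculus. A change of variables makes the drift
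bounded. One Gronwall-type lemma then replaces the superposition principle and
also controls the solution up to the terminal time. For Zhang's deterministic
transport map, Liouville's formula and one length estimate suffice. We recover
that theorem too, except for its claim that every trajectory is global. This
holds for almost every trajectory, and an explicit example shows that individual
trajectories can explode when $d\geq2$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Transport Maps}
Let $\mu$ and $\nu$ be probability measures on $\R^d$, and let $\xi\sim\mu$. A
Borel map $T$ with $T(\xi)\sim\nu$ is called a transport map. It turns samples
of a simple law into samples of a complicated one. Since a map cannot split an
atom of $\mu$, one also allows $T$ to be a random field independent of $\xi$,
and then speaks of a stochastic transport map. Zhang \cite{Zhang} obtained maps
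of both kinds as terminal values of flows with explicit coefficients. Our
purpose is to justify these constructions by elementary arguments.

\subsection{Diffusion Models}
The flows in question come from generative modeling \cite{ABV,LGL,SDCD}. One
joins $\xi$ to an independent sample $\eta\sim\nu$ by a segment or a Brownian
bridge, and replaces the drift of this path by its conditional mean given the
current position. Three things must then be proved: the resulting equation is
well posed, its solution has the same time marginals as the path, and the
solution converges at the terminal time, where the drift is singular.

\subsection{Main Results}
Let $\xi\sim\mu$, $\eta\sim\nu$ and a standard Brownian motion $W$ in $\R^d$ be
independent. Fix $\sigma\in C^1([0,1])$ with
\[
\boxed{\sigma_0=1,\quad \sigma_1=0,\quad \sigma_t'<0\ \text{ for }t\in(0,1),
\quad \beta_t:=1-\sigma_t.}
\]
When $\mu$ has a density $\rho_0$, the deterministic flow is given by
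\begin{equation}\label{ODE}
X_t'=b_t(X_t),\qquad
b_t(x):=\frac{\sigma_t'}{\sigma_t}\,
\frac{\E[(x-\eta)\rho_0((x-\beta_t\eta)/\sigma_t)]}
{\E\rho_0((x-\beta_t\eta)/\sigma_t)}.
\end{equation}

\begin{theorem}\label{ThODE}
Let $p\geq1$ and $\E|\xi|^p+\E|\eta|^p<\infty$. Assume that $\rho_0\in C^1$ and
that, for some $K,\kappa>0$,
\begin{equation}\label{Hyp}
0<\rho_0(x)\leq K,\qquad |\nabla\rho_0(x)|\leq\kappa(1+|x|)^{p-1}.
\end{equation}
Then \eqref{ODE} has a unique maximal solution $X_t(x)$ from every $x\in\R^d$.
It is defined on all of $[0,1)$ for Lebesgue-almost every $x$, and:
\begin{enumerate}[(i)]
\item For $t\in[0,1)$, the map $X_t$ is $C^1$ on its domain, which is open, and
$X_t(\xi)$ has the density $\sigma_t^{-d}\E\rho_0((x-\beta_t\eta)/\sigma_t)$.
\item There is a Borel map $X_1$ with $X_1(\xi)\sim\nu$ and
\[
\|X_t(\xi)-X_1(\xi)\|_p\leq\sigma_t\|\xi-\eta\|_p,\qquad t\in[0,1].
\]
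\item Every solution is defined on $[0,1)$ if $d=1$, if $\eta$ is bounded, or if
$\rho_0(x)$ is a nonincreasing function of $|x|$.
\end{enumerate}
\end{theorem}

\begin{remark}
This differs from \cite[Theorem 1.1]{Zhang} in one assertion. There, every
solution is said to exist on $[0,1)$, without any of the conditions in (iii).
That assertion is false in each dimension $d\geq2$; see Example~\ref{ExBlowup}.
\end{remark}

We turn to the principal result. For $\epsilon>0$ and arbitrary $\mu$, the
stochastic flow is given by
\begin{equation}\label{SDE}
\begin{gathered}
\dif X_t=b^\epsilon_t(X_t)\,\dif t+\sqrt{\epsilon\beta_t'}\,\dif W_t,\\
b^\epsilon_t(x):=\frac{\sigma_t'}{\sigma_t}\,
\frac{\E[(x-\eta)\phi_{\epsilon\beta_t\sigma_t}(x-\sigma_t\xi-\beta_t\eta)]}
{\E\phi_{\epsilon\beta_t\sigma_t}(x-\sigma_t\xi-\beta_t\eta)},\qquad t\in(0,1),
\end{gathered}
\end{equation}
where $\phi_h$ is the density of $N(0,h\mathbb I_d)$.

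\begin{theorem}\label{ThSDE}
Let $|\eta|\leq K$, and let $\mu$ be any probability measure. Then \eqref{SDE}
has a unique strong solution $(X_t(x))_{t\in[0,1)}$ from every $x\in\R^d$, and a
version of it has the following properties.
\begin{enumerate}[(i)]
\item The map $(t,x)\mapsto X_t(x)$ is continuous on $[0,1)\times\R^d$.
\item For $t\in(0,1)$ and $x\in\R^d$, the law of $X_t(x)$ has a density.
\item For $t\in(0,1)$, the density of $X_t(\xi)$ is
$\E\phi_{\epsilon\beta_t\sigma_t}(x-\sigma_t\xi-\beta_t\eta)$.
\item There is a measurable random field $X_1$, depending only on $W$, such that
$X_1(\xi)\sim\nu$, $X_t(\xi)\to X_1(\xi)$ in probability as $t\uparrow1$, and
\begin{equation}\label{Rate}
\|X_t(\xi)-X_1(\xi)\|_2\leq\sigma_t\|\xi-\eta\|_2
+\tfrac{2}{\sqrt3}\sqrt{d\epsilon\sigma_t},\qquad t\in[0,1].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Theorem 1.4]{Zhang} in full, with $2/\sqrt3$ in place of $2$.
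Equation \eqref{SDE} is the one for which that theorem is proved in
\cite[Section 3.2]{Zhang}, with $\beta_t=t$. The displays (1.8)--(1.9) of
\cite{Zhang} have the opposite sign in the drift and omit $\beta_t'$. These are
misprints: for $\xi=\eta=0$ they would make the variance of each coordinate of
$X_t(\xi)$ at least $\epsilon t$, instead of $\epsilon\beta_t\sigma_t$.
\end{remark}

\subsection{Related Results and Our Contributions}
Equation \eqref{ODE} is the rectified flow of Liu, Gong and Liu \cite{LGL}.
Assuming well-posedness, they identified its marginals and showed by Jensen's
inequality that it does not increase convex transport costs. Well-posedness is
studied in \cite{WWMW} for a Gaussian source, and in \cite{MKW} for classes of
smooth densities. Equation \eqref{SDE} is the Markovian projection of a mixture
of Brownian bridges; see \cite{ABV,SDCD} and \cite[Theorem 1]{GCD}.

The proofs in \cite{Zhang} use the superposition principle \cite{Trevisan}, the
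representation theorem for continuity equations \cite[Proposition 8.1.8]{AGS},
and the density estimates of \cite{MPZ}. Two steps in the stochastic case also
need repair. The Lipschitz bound \cite[Lemma 3.9(i)]{Zhang} fails near $t=0$ for
general $\mu$ (Example~\ref{ExLipschitz}). The last computation in the proof of
\cite[Theorem 3.11]{Zhang} gives the constant $3$ rather than $2$, because
$\int_t^1|\sigma_r'|\sigma_r^{-1/2}\dif r=2\sqrt{\sigma_t}$. Another route to
Theorem~\ref{ThSDE}(i)--(iii) combines the mimicking theorem \cite{Gyongy,BS}
with the theory of SDEs with measurable drift \cite{Veretennikov,FF}, which
rests on Zvonkin's transformation and parabolic regularity.

None of these results is used below. They are replaced as follows.
\begin{itemize}
\item For the ODE, Liouville's formula bounds the length of a trajectory. This
single bound gives non-explosion, the marginals, the terminal map and the rate.
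\item For the SDE, the short Lemma~\ref{LeZero} is applied twice. The first
application identifies the marginals. The second computes the exact $L^2$-norm
of the singular term near $t=1$.
\item The flow is constructed from an averaged bound on the gradient of the
drift, obtained by one Gaussian integration by parts. When the Lipschitz bound
of \cite{Zhang} is valid, Picard iteration can replace this step.
\end{itemize}

Several of the devices are borrowed. The change of variables is Doob's
transformation of the Brownian bridge \cite{Doob}. It leads to the observation
process of stochastic localization \cite{EM}, and is applied to Brownian
interpolants in \cite{Han}. The length argument appears in the proof of
\cite[Proposition 8.1.8]{AGS} and, at the terminal time, in
\cite[Appendix A]{PHHD}. Lemma~\ref{LeZero} is the usual uniqueness argument for
mild solutions. The process $N$ of Theorem~\ref{ThMarginals} is an integral
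against the backward Brownian motion of time reversal \cite{HP}, and the use of
forward and backward noise together in \eqref{Split} follows an idea of Lyons
and Zheng \cite{LZ}. The series expansion in Lemma~\ref{LeExp} is Khasminskii's
\cite{Khasminskii}. Combining it with Girsanov's theorem to compare two
solutions is standard for irregular drifts; see \cite{FF}.

\subsection{Organization of this Paper}
Section~\ref{SecSum} introduces the change of variables and proves the two
identities needed for the SDE. Section~\ref{SecProofs} proves Theorems
\ref{ThODE} and \ref{ThSDE}. The Appendix contains the two counterexamples,
on which the proofs do not depend.

\subsection{Notations}
We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, $|\cdot|$ for the
Euclidean norm of a vector or matrix, and $P_hf=\phi_h*f$ for the heat
semigroup. Thus $|\nabla P_hf|\leq h^{-1/2}\sup|f|$. For a finite signed measure
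$\lambda$, put $\lambda(f)=\int f\,\dif\lambda$ and
$\|\lambda\|_{\rm var}=\sup\{\lambda(f):f\in C_c^\infty,\ |f|\leq1\}$.

Besides It\^o's formula and the local theory of ODEs \cite{Hartman}, we use
three textbook facts \cite[Chapters I, VIII and IX]{RY}.
\begin{itemize}
\item (Girsanov) If $B$ is a Brownian motion and $\alpha$ is progressively
measurable with $|\alpha|\leq K$, then $B+\int_0^\cdot\alpha_r\dif r$ is a
Brownian motion on $[0,T]$ under an equivalent probability $\mathbb Q$ with
$\E_{\mathbb Q}(\dif\mathbb P/\dif\mathbb Q)^2\leq e^{K^2T}$. Consequently, an
SDE with bounded Borel drift and unit noise has a weak solution.
\item (Yamada--Watanabe) Weak existence and pathwise uniqueness imply the
existence of a strong solution.
\item (Kolmogorov) If a Banach-space-valued random field on a cube of $\R^d$
satisfies $\E\|F(x)-F(\tilde x)\|^{d+1}\leq C|x-\tilde x|^{d+1}$, then it is
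almost surely uniformly continuous on the dyadic points of the cube.
\end{itemize}

\section{The Sum of a Linear Process and a Brownian Motion}\label{SecSum}

Dividing $\xi,\eta,X$ and $K$ by $\sqrt\epsilon$ reduces Theorem~\ref{ThSDE} to
$\epsilon=1$. We let $\epsilon=0$ stand for the setting of Theorem~\ref{ThODE}.
Define a new time and a new noise by
\[
\boxed{u_t:=\beta_t/\sigma_t=1/\sigma_t-1,\qquad
B_{u_t}:=\int_0^t\sqrt{u_r'}\,\dif W_r.}
\]
Here $u_t'=\beta_t'/\sigma_t^2>0$ on $(0,1)$. Hence $(B_u)_{u\geq0}$ is a
standard Brownian motion which, up to the change of time, generates the same
filtration as $W$. Put
\[
Z_u:=S_u+\epsilon B_u,\qquad S_u:=\xi+u\eta.
\]
Let $q_u$ be the density of $Z_u$, and let $\E_{u,y}$ be expectation given
$Z_u=y$, in the version supplied by Bayes' formula:
\[
q_u(y)\,\E_{u,y}F(\xi,\eta)=
\begin{cases}
\E[F(y-u\eta,\eta)\,\rho_0(y-u\eta)],&\epsilon=0,\ u\geq0,\\
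\E[F(\xi,\eta)\,\phi_u(y-S_u)],&\epsilon=1,\ u>0.
\end{cases}
\]
Taking $F=1$ gives $q_u$ itself, which is positive. Set
\[
m_u(y):=\E_{u,y}\eta,\qquad w_u(y):=\E_{u,y}(\eta-\xi).
\]
The drifts in \eqref{ODE} and \eqref{SDE} both equal
$(\sigma_t'/\sigma_t)(x-m_{u_t}(x/\sigma_t))$. By the product rule,
$X_t=\sigma_tY_{u_t}$ solves \eqref{ODE}, respectively \eqref{SDE}, from $x$ if
and only if
\begin{equation}\label{EqY}
Y_u=x+\int_0^um_r(Y_r)\,\dif r+\epsilon B_u.
\end{equation}
The densities in Theorems \ref{ThODE}(i) and \ref{ThSDE}(iii) are those of
$\sigma_tZ_{u_t}$. We also record that
\begin{equation}\label{Basic}
\frac{Z_u}{1+u}\to\eta\ \text{ a.s. as }u\to\infty,\qquad
\|w_u(Z_u)\|_p\leq\|\xi-\eta\|_p\ \text{ for }p\geq1,
\end{equation}
the latter by Jensen's inequality.

For the rest of this section, $\epsilon=1$ and $|\eta|\leq K$, so that
$|m|\leq K$. If $F(\xi,\eta)$ is a polynomial, then $F(\xi,\eta)\phi_u(y-S_u)$
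and its derivatives in $y$ are bounded, locally uniformly in
$(u,y)\in(0,\infty)\times\R^d$. We may therefore differentiate under the
expectation without assuming any moment of $\xi$. This gives the continuous
functions
\begin{equation}\label{Deriv}
\begin{gathered}
s_u(y):=\nabla\log q_u(y)=u^{-1}\E_{u,y}(S_u-y),\\
\nabla_y\E_{u,y}F=u^{-1}\E_{u,y}[F\,(S_u-\E_{u,y}S_u)].
\end{gathered}
\end{equation}
In particular $s_u(Z_u)=-\E[B_u\mid Z_u]/u$, and so
$\|s_u(Z_u)\|_2\leq\sqrt{d/u}$.

\begin{lemma}\label{LeZero}
Let $0\leq a<T$, and let $(\lambda_u)_{u\in[a,T]}$ be signed measures such that
$\sup_u\|\lambda_u\|_{\rm var}<\infty$ and
\begin{equation}\label{Mild}
\lambda_u(f)=\int_a^u\lambda_r(m_r\cdot\nabla P_{u-r}f)\,\dif r,
\qquad f\in C_c^\infty,\ u\in[a,T].
\end{equation}
Then $\lambda_u=0$ for all $u\in[a,T]$.
\end{lemma}

\begin{proof}
Let $M=\sup_ue^{-\gamma u}\|\lambda_u\|_{\rm var}$ with $\gamma>\pi K^2$. Then
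\eqref{Mild} gives
\[
M\leq KM\int_0^\infty e^{-\gamma h}h^{-1/2}\,\dif h=KM\sqrt{\pi/\gamma},
\]
which forces $M=0$.
\end{proof}

\begin{theorem}\label{ThMarginals}
Let $Y$ solve \eqref{EqY} with $x=\xi$, and be adapted to the filtration
generated by $\xi$, $\eta$ and $B$.
\begin{enumerate}[(i)]
\item For every $u\geq0$, $Y_u$ has the same law as $Z_u$.
\item Let $a\geq0$ and let $c:[a,\infty)\to\R$ be continuous. Then
\[
N_u:=\int_a^uc_r\,\big(\dif B_r+s_r(Y_r)\,\dif r\big)
\quad\text{satisfies}\quad\E|N_u|^2=d\int_a^uc_r^2\,\dif r.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u$ and $f\in C_c^\infty$. The function $g_r=P_{u-r}f$, $r\in[0,u]$, has
bounded derivatives and satisfies $\partial_rg+\frac12\Delta g=0$.

(i) It\^o's formula gives
\begin{align*}
\E f(Y_u)&=\E g_0(\xi)+\int_0^u\E[m_r(Y_r)\cdot\nabla g_r(Y_r)]\,\dif r,\\
\E f(Z_u)&=\E g_0(\xi)+\int_0^u\E[\eta\cdot\nabla g_r(Z_r)]\,\dif r.
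\end{align*}
In the second line, conditioning on $Z_r$ replaces $\eta$ by $m_r(Z_r)$. Thus
the difference of the two laws satisfies \eqref{Mild} with $a=0$, and it
vanishes.

(ii) By (i), $\|s_r(Y_r)\|_2\leq\sqrt{d/r}$. Hence $\|N_r\|_2$ is locally
bounded, the drift terms below are integrable, and the stochastic integrals have
mean zero. It\^o's product rule for $N_rg_r(Y_r)$ gives
\[
\E[N_uf(Y_u)]=\int_a^u\E[N_r\,(m_r\cdot\nabla g_r)(Y_r)]\,\dif r
+\int_a^uc_r\,\E[(g_rs_r+\nabla g_r)(Y_r)]\,\dif r.
\]
By (i), the last expectation equals $\int\nabla(g_rq_r)\,\dif y=0$. So each
component of $\lambda_u(f):=\E[N_uf(Y_u)]$ satisfies \eqref{Mild}, and
Lemma~\ref{LeZero} yields $\E[N_u\mid Y_u]=0$. Consequently
$\E[N_r\cdot s_r(Y_r)]=0$, and It\^o's formula gives
\[
\E|N_u|^2=\int_a^u\big(2c_r\,\E[N_r\cdot s_r(Y_r)]+d\,c_r^2\big)\,\dif r
=d\int_a^uc_r^2\,\dif r.\qedhere
\]
\end{proof}

\section{Transport Maps: ODE and SDE Approaches}\label{SecProofs}

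\subsection{The ODE Approach: A Source with a Density}
In this subsection $\epsilon=0$.

\begin{proof}[Proof of Theorem~\ref{ThODE}]
We may differentiate $q_u(y)=\E\rho_0(y-u\eta)$ in $(u,y)$, and
$q_u(y)m_u(y)=\E[\eta\rho_0(y-u\eta)]$ in $y$, under the expectation. Indeed,
by \eqref{Hyp} the integrands and these derivatives are locally dominated by a
multiple of $(1+|\eta|)^p$. Hence $q$ is $C^1$, both $m$ and $\nabla m$ are
continuous on $[0,\infty)\times\R^d$, and
\[
\partial_uq+\Div(qm)=0.
\]
By the local theory of ODEs \cite[Chapters II and V]{Hartman}, \eqref{EqY} has a
unique maximal solution $Y_u(x)$, $u<\tau(x)$, which is unbounded if
$\tau(x)<\infty$. The set $U_u=\{\tau>u\}$ is open, and $Y_u$ is injective and
$C^1$ on it. Its Jacobian $J_u>0$ obeys Liouville's formula
$\partial_uJ_u=(\Div m_u)(Y_u)J_u$.

(i) and (ii). The last two differential equations show that $q_u(Y_u(x))J_u(x)$
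is constant in $u$, hence equal to $\rho_0(x)$. Changing variables, we get for
Borel $f\geq0$
\begin{equation}\label{Domination}
\E\big[f(Y_u(\xi))\one_{\{\tau(\xi)>u\}}\big]
=\int_{Y_u(U_u)}fq_u\,\dif y\leq\E f(Z_u).
\end{equation}
Since $w_u(y)=(1+u)m_u(y)-y$, the curve $u\mapsto Y_u(\xi)/(1+u)$ has velocity
$w_u(Y_u(\xi))/(1+u)^2$. Let $L_a$ be the length of its part
$a\leq u<\tau(\xi)$. Minkowski's inequality, \eqref{Domination} and
\eqref{Basic} give
\begin{equation}\label{Length}
\|L_a\|_p\leq\int_a^\infty\frac{\|w_u(Z_u)\|_p}{(1+u)^2}\,\dif u
\leq\frac{\|\xi-\eta\|_p}{1+a}.
\end{equation}
Thus $L_0<\infty$ almost surely. A curve of finite length is bounded and has a
limit. Therefore $\tau(x)=\infty$ and $X_1(x):=\lim_{t\uparrow1}X_t(x)$ exists
for $\mu$-almost every $x$, that is, for Lebesgue-almost every $x$. Set $X_1=0$
elsewhere. Now \eqref{Domination} is an inequality between two probability
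measures, so it is an equality. This proves (i), and $X_1(\xi)\sim\nu$ follows
from \eqref{Basic}. The estimate in (ii) is \eqref{Length} with $a=u_t$.

(iii) If $\eta$ is bounded, so is $m$. If $d=1$, every solution is trapped
between two global ones. Suppose finally that $\rho_0$ is nonincreasing in
$|x|$, and choose $L$ with $\mathbb P(|\eta|\leq L)\geq\frac12$. For $u>0$, on
the event $|\eta|>L+2|y|/u$ we have $|y-u\eta|\geq|y-uz|$ for all $|z|\leq L$,
and hence $\rho_0(y-u\eta)\leq2q_u(y)$. It follows that
\[
|m_u(y)|\leq L+2|y|/u+2\E|\eta|.
\]
Since $\tau(x)>0$, this linear growth excludes explosion.
\end{proof}

\subsection{The SDE Approach: An Arbitrary Source}
In this subsection $\epsilon=1$ and $|\eta|\leq K$. The gradient of $m_u$ can be
of order $1/u$ as $u\downarrow0$. We first show that it is nevertheless
integrable along the relevant paths.

\begin{lemma}\label{LeExp}
Let $T,R,k>0$ and $\ell_u(y):=|\nabla m_u(y)|\one_{\{|y|\leq R\}}$. There is a
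constant $C$ such that
\[
\E\exp\Big(k\int_0^T\ell_u(V_u)\,\dif u\Big)\leq C
\]
whenever $V_u=x+\int_0^u\alpha_r\,\dif r+B_u$, where $|x|\leq R$ and $\alpha$ is
progressively measurable with $|\alpha|\leq K$.
\end{lemma}

\begin{proof}
Put $A_u(y)=\E_{u,y}S_u$. By \eqref{Deriv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{DivBound}
|\nabla m_u(y)|^2\leq\frac{K^2}{u^2}\,\E_{u,y}|S_u-A_u(y)|^2
=\frac{K^2}{u}\Div A_u(y).
\end{equation}
Choose $L$ with $\mathbb P(|\xi|+KT\leq L)\geq\frac12$. For $0<u\leq T$,
Jensen's inequality gives
\[
e^{\E_{u,y}|S_u-y|^2/(2u)}\leq\E_{u,y}e^{|S_u-y|^2/(2u)}
=\frac1{\E e^{-|S_u-y|^2/(2u)}}\leq2e^{(|y|+L)^2/(2u)}.
\]
So $\E_{u,y}|S_u-y|^2\leq(|y|+L)^2+2T\log2$. Hence $A_u$ has linear growth,
uniformly in $u\leq T$, and for fixed $u$ its gradient has quadratic growth by
\eqref{Deriv}. We can therefore integrate \eqref{DivBound} by parts against a
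Gaussian density. For $|y|\leq R$ and $0<h\leq u\leq T$, this gives
\begin{equation}\label{Averaged}
\E|\nabla m_u(y+B_h)|^2\leq\frac{K^2}{uh}\,\E[A_u(y+B_h)\cdot B_h]
\leq C_0^2\,h^{-3/2},
\end{equation}
where $C_0$ does not depend on $y$, $h$ or $u$.

Let $0=r_0<r_1<\dots<r_n\leq T$ and $h_i=r_i-r_{i-1}$. Condition successively at
the times $r_{n-1},\dots,r_0$. Since $|x|\leq R$ and $\ell$ vanishes outside the
ball of radius $R$, \eqref{Averaged} applies at each step, and for any
$\gamma>0$
\[
\E\prod_{i=1}^n\ell_{r_i}(x+B_{r_i})\leq\prod_{i=1}^nC_0h_i^{-3/4}
\leq e^{\gamma T}\prod_{i=1}^nC_0h_i^{-3/4}e^{-\gamma h_i}.
\]
Expanding the exponential and taking $\gamma$ large, we obtain
\[
\E\exp\Big(2k\int_0^T\ell_u(x+B_u)\,\dif u\Big)
\leq e^{\gamma T}\sum_{n\geq0}
\Big(2kC_0\int_0^\infty h^{-3/4}e^{-\gamma h}\,\dif h\Big)^n
\leq2e^{\gamma T}.
\]
Girsanov's theorem and the Cauchy--Schwarz inequality now give the claim, with
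$C^2=2e^{(\gamma+K^2)T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThSDE}]
(i) Fix $n,T\in\mathbb N$, and put $R=2n+KT$ and
$\Omega_n=\{\sup_{u\leq T}|B_u|\leq n\}$. Let $Y,\tilde Y$ solve \eqref{EqY}
with the same Brownian motion, from points $|x|,|\tilde x|\leq n$. For
$\theta\in[0,1]$, the process $V^\theta=\theta Y+(1-\theta)\tilde Y$ has the
form required in Lemma~\ref{LeExp}. On $\Omega_n$ it stays in the ball of radius
$R$ up to time $T$, so that
\[
|m_u(Y_u)-m_u(\tilde Y_u)|
\leq|Y_u-\tilde Y_u|\int_0^1\ell_u(V_u^\theta)\,\dif\theta.
\]
By the lemma, the last factor is almost surely integrable over $[0,T]$.
Gronwall's and Jensen's inequalities then give, with $k=d+1$,
\begin{align*}
\E\Big[\one_{\Omega_n}\sup_{u\leq T}|Y_u-\tilde Y_u|^k\Big]
&\leq|x-\tilde x|^k\int_0^1
\E\exp\Big(k\int_0^T\ell_u(V^\theta_u)\,\dif u\Big)\dif\theta\\
&\leq C|x-\tilde x|^k.
\end{align*}
Since $\Omega_n$ increases to the whole space, the case $x=\tilde x$ is pathwise
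uniqueness. As $m$ is bounded, the theorems of Girsanov and Yamada--Watanabe
provide a unique strong solution $Y(x)$.

Apply Kolmogorov's criterion to $\one_{\Omega_n}Y(x)\in C([0,T];\R^d)$ for all
$n$ and $T$. Almost surely, for every $T$, the map $x\mapsto Y(x)$ is uniformly
continuous on bounded sets of dyadic points. By dominated convergence, its
continuous extension solves \eqref{EqY} for all $x$ simultaneously. We use this
version. In particular, $Y(\xi)$ solves \eqref{EqY} from $\xi$.

(ii) By Girsanov's theorem, the law of $Y_u(x)$ is equivalent to that of
$x+B_u$.

(iii) This is Theorem~\ref{ThMarginals}(i).

(iv) Write $Y=Y(\xi)$. By \eqref{Deriv}, $(1+u)m_u(y)-y=w_u(y)+us_u(y)$.
Therefore
\begin{equation}\label{Split}
\dif\Big(\frac{Y_u}{1+u}\Big)
=\frac{w_u(Y_u)\,\dif u}{(1+u)^2}+\frac{\dif B_u}{(1+u)^2}
+\frac{u\,(\dif B_u+s_u(Y_u)\,\dif u)}{(1+u)^2}.
\end{equation}
We integrate over $[u_t,\infty)$. By It\^o's isometry and
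Theorem~\ref{ThMarginals}(ii), the integrals of the last two terms converge in
$L^2$, and their squared norms are
\[
d\int_{u_t}^\infty\frac{\dif u}{(1+u)^4}=\frac{d\sigma_t^3}{3},\qquad
d\int_{u_t}^\infty\frac{u^2\,\dif u}{(1+u)^4}=\frac{d(1-\beta_t^3)}3
\leq\frac{d\sigma_t(1+\beta_t)^2}{3}.
\]
The two norms add up to at most
$(\sigma_t+1+\beta_t)\sqrt{d\sigma_t/3}=2\sqrt{d\sigma_t/3}$. For the first
term, (iii) and \eqref{Basic} give
\[
\Big\|\int_{u_t}^\infty\frac{|w_u(Y_u)|}{(1+u)^2}\,\dif u\Big\|_2
\leq\sigma_t\|\xi-\eta\|_2.
\]

This last integral is almost surely finite even if $\xi$ has no moments. To see
this, let $G\sim N(0,\mathbb I_d)$ be independent of $(\xi,\eta)$, and put
$H=n+K+|G|$ for $n\in\mathbb N$. If $|S_u+\sqrt u\,G|\leq n(1+u)$, then
$|\xi-\eta|\leq H(1+u)$. Hence, by (iii) and the definition of $w$,
\begin{align*}
\E\int_0^\infty\frac{|w_u(Y_u)|}{(1+u)^2}\one_{\{|Y_u|\leq n(1+u)\}}\,\dif u
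&\leq\E\int_0^\infty\frac{|\xi-\eta|}{(1+u)^2}
\one_{\{|\xi-\eta|\leq H(1+u)\}}\,\dif u\\
&\leq\E H<\infty.
\end{align*}
Since $|Y_u|\leq|\xi|+Ku+|B_u|$, almost surely there is an $n$ for which the
indicator on the left is identically one. This proves finiteness.

Thus $X_t(\xi)=Y_{u_t}/(1+u_t)$ converges in probability as $t\uparrow1$, and by
(iii) and \eqref{Basic} its limit has law $\nu$. Choose $t_j\uparrow1$ along
which the convergence is almost sure. Define $X_1(x)=\lim_jX_{t_j}(x)$ where
this limit exists, and $X_1(x)=0$ elsewhere. This field is a jointly measurable
function of $x$ and $W$, and $X_1(\xi)$ is the limit just found. Adding the
three bounds for \eqref{Split} gives \eqref{Rate}.
\end{proof}

\section{Appendix}

\begin{example}[An exploding trajectory]\label{ExBlowup}
Let $\epsilon=0$ and $d=2$. Take a smooth $\chi:\R\to[0,1]$ which equals $0$ on
$(-\infty,1]$ and $1$ on $[2,\infty)$. Let
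\[
\rho_0(x)\propto e^{-8|x|^2}+e^{-|x_2|}\chi\big(|x_2|-(x_1+|x_2|)^2\big),
\qquad\eta=(\zeta,\pm\zeta),
\]
where $\zeta$ is exponential with mean one and the sign is fair and independent
of $\zeta$. The second summand is supported in
$\{|x_2|\geq1,\ |x_1|\leq2|x_2|\}$. Thus $\rho_0$ is smooth and positive, and it
decays exponentially together with its gradient. The hypotheses of
Theorem~\ref{ThODE} hold for every $p$.

By symmetry $m_u(z,0)=(v_u(z),0)$. Here $v_u(z)\geq0$ is the mean of the
probability density on $r>0$ proportional to $\psi_1+\psi_2$, where
\[
\psi_1(r)=e^{-r-8((z-ur)^2+u^2r^2)},\qquad
\psi_2(r)=e^{-(1+u)r}\chi(ur-z^2).
\]
For $u\in[1,2]$ and $z\geq4$,
\[
\int_0^\infty\psi_1\,\dif r\leq e^{-4z^2}\leq\tfrac13e^{-2z^2-4}
\leq\int_{(z^2+2)/u}^\infty e^{-(1+u)r}\,\dif r
\leq\int_0^\infty\psi_2\,\dif r.
\]
Since $\psi_2$ vanishes for $r<z^2/2$, we get $v_u(z)\geq z^2/4$ in this range.

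Start \eqref{EqY} from $(z_0,0)$ with $z_0\geq4$. By uniqueness the solution is
$(z_u,0)$, where $z_u'=v_u(z_u)\geq0$. If it existed on $[0,2]$, we would have
\[
0<1/z_2\leq1/z_1-1/4\leq0.
\]
So the solution of \eqref{ODE} from $(z_0,0)$ explodes no later than the time at
which $\beta_t=2/3$. For $d>2$, append independent Gaussian coordinates to $\xi$
and zero coordinates to $\eta$.
\end{example}

\begin{example}[Failure of the Lipschitz bound]\label{ExLipschitz}
Let $d=\epsilon=1$, and let $\xi,\eta$ be independent and uniform on $\{-1,1\}$.
Given $Z_u=0$, the four values of $(\xi,\eta)$ have weights proportional to
$e^{-\xi\eta}$. Hence $\E_{u,0}S_u=0$, and \eqref{Deriv} gives
\[
\partial_ym_u(0)=u^{-1}\E_{u,0}[\eta(\xi+u\eta)]=1-\frac{\tanh1}{u}.
\]
In our variables, \cite[Lemma 3.9(i)]{Zhang} would give $|\partial_ym_u|\leq2$.
In fact the Lipschitz constant of $m_u$ is not even integrable at $u=0$.
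\end{example}

\end{document}
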